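# Convergent Lagrangian Approximations for Stochastic Reachability of a Target Tube

Claude

*Autonomous unpublished manuscript*

## Abstract

Gleason, Vinod, and Oishi bound the stochastic reach set of a target tube from inside and outside with two backward set recursions. Their bounds can remain far apart for every choice of disturbance sets. We close this gap by allowing the recursion to cut the disturbance set.

For continuous nonlinear dynamics with a compact input set, a closed tube, and an additive disturbance with a density, we obtain nested approximations at least as tight as theirs. The overapproximations converge to the stochastic reach set. The underapproximations exhaust the strict level set when the target boundaries have measure zero.

For linear dynamics with convex constraints, horizon $N$, and a $p$-dimensional log-concave disturbance, $O(pN\log(pN/\varepsilon))$ operations on convex sets give both approximations to within a factor $e^\varepsilon$ in the probability level. Among recursions built from maps and pairwise intersections, unions, products, and sums, this order is optimal in the worst case for $pN\ge2$ and small $\varepsilon$. These bounds count set operations, not running time.

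## 1 Introduction

Stochastic reachability identifies the states from which a controller can keep a system in a sequence of sets, called a target tube, with probability at least $\alpha$. These states form the *stochastic reach set*, a level set of a dynamic programming value function [2], [3]. An underapproximation certifies safety, and an overapproximation rules out states from which no controller meets the specification.

Finite abstractions provide error bounds but grid the state space [4], [5]. Grid-free alternatives include polytopic underapproximation with open-loop controllers [6] and erosion of the safe set by a concentration radius [7], both of which are conservative. Barrier certificates are known to exist under a strict probability margin [8], but must be sought in a function space.

Lagrangian methods operate directly on sets. Building on minimax reachability [9], Gleason, Vinod, and Oishi [1, Theorem 4] replace the disturbance by a bounded set of probability $\alpha^{1/N}$ for the underapproximation, and $(1-\alpha)^{1/N}$ for the overapproximation. Fixed confidence sets remain in use in recent set-based control [10], but they come with no tightness guarantee. For a scalar random walk with $N=5$ and $\alpha=0.8$, every underapproximation of [1] lies in the $0.9999$-level set, and every overapproximation contains the $0.1$-level set (Section 6).

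In this paper, the controller may repeatedly cut the disturbance set in two and assign a probability requirement to each part. This leads to four results.

- Under the hypotheses of [1], we obtain nested bounds whose first member already recovers that paper's theorem. The outer bounds converge, and the inner bounds exhaust the strict level set if the target boundaries have measure zero. Under Lipschitz-type conditions the convergence is geometric (Theorem 1).
- For linear systems with convex constraints and log-concave disturbances, every set in the recursion can be kept convex. With $O(pNJ)$ set operations, the error in $\log\alpha$ is at most $32pN4^{-J}$, whatever the matrices, tube, and density (Theorem 2). This is our main result.
- If the disturbance is also Gaussian and $\alpha\ge1/2$, the *under*approximating recursion of [1], run with a smaller ellipsoid, gives an *over*approximation. We determine the largest disturbance set for which this always holds (Theorem 3).
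- The count in Theorem 2 has optimal order, for $pN\ge2$ and small errors, in a model of pairwise set operations (Theorem 4).

To our knowledge, no earlier grid-free set recursion approximates the closed-loop stochastic reach set to a prescribed accuracy.

Several ingredients are borrowed. The probability level is treated as a state in [11], and the disturbance space is partitioned in [5], [12]. Cutting mass in prescribed proportions comes from the Hadwiger–Ohmann proof of the Brunn–Minkowski inequality [13]. The resulting convexity is a discrete form of displacement convexity [14], in the mass coordinates used in [15]. Letting an adversary check one half of a sum is familiar from complexity theory [16]. Theorem 3 extends the half-space bound of structural reliability [17] to feedback control using Ehrhard's inequality [18]. Theorem 4 rests on a classical estimate for polytopes in a ball [19], [20].

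Section 2 formulates the problem, and Sections 3 and 4 treat nonlinear and linear systems. Section 5 discusses computational limits, Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

We write $\oplus$ and $\ominus$ for the Minkowski sum and difference, and $\Phi$ for the standard normal distribution function. A *box* is a set $Q=\prod_i[a_i,b_i]$ with $a_i<b_i$, and we identify it with the vector $(a,b)$. For a function $h\ge0$, let
$$\operatorname{hyp}h=\{(z,\ell):e^\ell\le h(z)\}.$$

### 2.1 Log-concavity

A function $h$ is log-concave if $\operatorname{hyp}h$ is convex. We use three properties.

- **(P1)** *Marginals.* Integrating out a variable preserves log-concavity [21]. A log-concave density is bounded by $Ce^{-c\|\xi\|}$ for some $c,C>0$ [22, Lemma 2.2.1], so all its partial integrals are finite.
- **(P2)** *Slopes.* Let $g$ be a log-concave density on $\mathbb R$ with distribution function $F$. Where $0<F<1$, each one-sided derivative $s$ of $\log g$ satisfies $-g/(1-F)\le s\le g/F$. This follows by integrating the tangent bound $g(t')\le g(t)e^{s(t'-t)}$. Consequently $g/F$ is nonincreasing and $g/(1-F)$ is nondecreasing.
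- **(P3)** *Ehrhard's inequality* [18]. For the standard Gaussian measure $\gamma$, convex sets $S,S'$ of positive measure, and $\theta\in(0,1)$,
$$\Phi^{-1}\big(\gamma(\theta S\oplus(1-\theta)S')\big)\ge\theta\Phi^{-1}(\gamma(S))+(1-\theta)\Phi^{-1}(\gamma(S')).$$

### 2.2 System description

We consider
$$x_{k+1}=f_k(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U.\tag{1}$$
Throughout, $f_k$ is continuous, $\mathcal U$ is nonempty and compact, and the target sets $\mathcal T_0,\dots,\mathcal T_N$ are closed. Each result uses one of the following assumptions. The first is the setting of [1].

**Assumption 1.** The $w_k$ are i.i.d., with law $\mathbb P$ and density $\psi$.

**Assumption 2.** The sets $\mathcal U$ and $\mathcal T_k$ are convex, $f_k(x,u)=A_kx+B_ku$, and $w_k=G_k\xi_k$. The vectors $\xi_k\in\mathbb R^p$ are independent and have log-concave densities $\psi_k$. The matrices are arbitrary.

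### 2.3 Stochastic reachability of a target tube

The maximal probability $V_k(x)$ of remaining in the tube from $x_k=x$ satisfies $V_N=\mathbf 1_{\mathcal T_N}$ and
$$W_k(y)=\mathbb E\,V_{k+1}(y+w_k),\qquad \hat V_k(x)=\max_{u\in\mathcal U}W_k(f_k(x,u)),\qquad V_k=\mathbf 1_{\mathcal T_k}\hat V_k.\tag{2}$$
These functions are upper semi-continuous, and the maximum is attained [6, Proposition 7]. We set $\hat V_N=1$. The stochastic reach set is
$$\mathcal L_k(\alpha)=\{x:V_k(x)\ge\alpha\}.$$

Under Assumption 1, $W_k$ and $\hat V_k$ are continuous, since translation is continuous in $L^1$. Under Assumption 2, $V_k$ is log-concave by (P1) and induction, as in [6, Theorem 8].

### 2.4 Disturbance minimal and maximal reach sets

Let $\operatorname{Pre}_k(S)=\{x:\exists u\in\mathcal U,\ f_k(x,u)\in S\}$. For bounded Borel sets $\mathcal E$ and $\mathcal O$, the recursions of [1] start from $\mathcal T_N$ and read
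$$\begin{aligned}
\operatorname{Reach}^\flat_k(\mathcal E)&=\mathcal T_k\cap\operatorname{Pre}_k\big(\operatorname{Reach}^\flat_{k+1}(\mathcal E)\ominus\mathcal E\big),\\
\operatorname{Reach}^\sharp_k(\mathcal O)&=\mathcal T_k\cap\operatorname{Pre}_k\big(\operatorname{Reach}^\sharp_{k+1}(\mathcal O)\oplus(-\mathcal O)\big).
\end{aligned}\tag{3}$$
They give $\operatorname{Reach}^\flat_k(\mathcal E)\subseteq\mathcal L_k(\alpha)\subseteq\operatorname{Reach}^\sharp_k(\mathcal O)$ when
$$\mathbb P(\mathcal E)^{N-k}\ge\alpha,\qquad \mathbb P(\mathcal O)^{N-k}>1-\alpha.\tag{4}$$
Equality is allowed in the second condition in [1]. The argument then gives only $V_k\le\alpha$ outside the overapproximation, so we use the strict form.

### 2.5 Problem statements

**Problem 1.** Under Assumption 1, construct set recursions that improve on (3) and converge to the stochastic reach set.

**Problem 2.** Under Assumption 2, attain a prescribed accuracy using only convex sets, and determine how many set operations this requires.

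## 3 Convergent approximations for nonlinear systems

### 3.1 Joining disturbance sets

We work with triples $(z,\ell,Q)$. Such a triple asserts that, from $z$, the disturbances in the box $Q$ contribute probability at least $e^\ell$.

Fix an axis $i$ and $\theta\in(0,1)$, and let $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$. Cutting $Q$ at $c\in(a_i,b_i)$ gives a lower box $Q'_c$ and an upper box $Q''_c$. The *join* of two sets of triples is
$$\begin{aligned}
\mathcal D'\star^i_\theta\mathcal D''=\big\{(z,\ \theta\ell'+(1-\theta)\ell''+H(\theta),\ Q):\ &\exists c\in(a_i,b_i),\\
&(z,\ell',Q'_c)\in\mathcal D',\ (z,\ell'',Q''_c)\in\mathcal D''\big\}.
\end{aligned}\tag{5}$$

**Lemma 1.**

(a) The join of two convex sets is convex.

(b) For each $z$, let $\nu_z$ be a measure with a density. If $e^\ell\le\nu_z(Q)$ holds throughout $\mathcal D'$ and $\mathcal D''$, then it holds throughout their join.

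*Proof.* The join is an affine image of an intersection of affine preimages, which gives (a). For (b), the weighted arithmetic–geometric mean inequality gives
$$e^\ell=\Big(\frac{e^{\ell'}}{\theta}\Big)^\theta\Big(\frac{e^{\ell''}}{1-\theta}\Big)^{1-\theta}\le e^{\ell'}+e^{\ell''}\le\nu_z(Q).\qquad\square$$

Adding the two probabilities directly would not preserve convexity. The affine rule (5) loses nothing when they are in the ratio $\theta:1-\theta$, which can be arranged by moving the cut.

For the rest of this section, let Assumption 1 hold. Fix a family $\mathscr S$ of Borel sets that contains $\mathbb R^n$, for example $\{\mathbb R^n,\mathcal E,\mathcal O\}$. A *cell* is a set of positive probability obtained by intersecting a member of $\mathscr S$ with a box. For $\mathcal K\subseteq\mathbb R^{n+1}$, define
$$\begin{aligned}
\mathcal D_0&=\{(y,\ell,Q):\exists\text{ a cell }C\subseteq Q,\ \exists\ell',\ (y,\ell')\in\mathcal K\ominus(C\times\{0\}),\ \ell\le\ell'+\log\mathbb P(C)\},\\
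\mathcal D_j&=\bigcup_{i=1}^n\mathcal D_{j-1}\star^i_{1/2}\mathcal D_{j-1},\\
\operatorname{Er}_J(\mathcal K)&=\{(y,\ell):\exists Q,\ (y,\ell,Q)\in\mathcal D_{nJ}\}.
\end{aligned}$$
Membership in these sets is preserved when $\ell$ decreases. The operator $\operatorname{Er}_J$ will replace the Minkowski operations in (3).

For the analysis only, let $\mathscr G_M$ be the division of $[-\sqrt M,\sqrt M]^n$ into $M^n$ closed cubes of side $\eta=2/\sqrt M$. For a Borel function $h:\mathbb R^n\to[0,1]$, write $\bar h(y)=\mathbb E\,h(y+w_0)$.

**Lemma 2.**

(a) $\operatorname{Er}_J(\mathcal K)$ is nondecreasing in $J$ and in $\mathcal K$.

(b) If $\mathcal K\subseteq\operatorname{hyp}h$, then $\operatorname{Er}_J(\mathcal K)\subseteq\operatorname{hyp}\bar h$.

(c) Let $m_C\ge0$, $C\in\mathscr G_M$, satisfy $(y+C)\times\{\log m_C\}\subseteq\mathcal K$ whenever $m_C>0$. Then $(y,\ell)\in\operatorname{Er}_J(\mathcal K)$ if
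$$e^\ell\le(1+M2^{-J})^{-n}\sum_C m_C\mathbb P(C).$$

*Proof.* (a) Cutting a cell into two parts of equal probability shows that $\mathcal D_0\subseteq\mathcal D_1$. All the operations are monotone, so $\mathcal D_j\subseteq\mathcal D_{j+1}$ for every $j$.

(b) Apply Lemma 1(b) with $\nu_y(Q)=\int_Qh(y+w)\,d\mathbb P(w)$.

(c) Let $\nu$ equal $m_C\mathbb P$ on each cube $C$. We may assume that its total mass $\Sigma$ is positive. Set $\mu=\Sigma/(2^J+M)$. Slice each of the $M$ grid layers perpendicular to the first axis into slabs of $\nu$-mass $\mu$, discarding a remainder of mass less than $\mu$. At least $\Sigma/\mu-M=2^J$ slabs result. Keep $2^J$ of them, and separate them by $J$ rounds of cuts along that axis.

Repeat this inside each slab along the second axis, and so on. After $nJ$ rounds, each of the $2^{nJ}$ pieces contains a box $C'$ that lies in one grid cube $C$ and satisfies $m_C\mathbb P(C')=\Sigma(2^J+M)^{-n}$. Each piece therefore gives a triple in $\mathcal D_0$ with this value of $e^\ell$. Every round of joins doubles the value. $\square$

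### 3.2 Under and overapproximation of the stochastic reach set

We propagate one set for success and one for failure. Let $\mathcal K_N^J=\mathcal T_N\times(-\infty,0]$ and $\mathcal F_N^J=\mathcal T_N^c\times(-\infty,0]$, and define
$$\begin{aligned}
\mathcal K_k^J&=\{(x,\ell):x\in\mathcal T_k,\ \exists u\in\mathcal U,\ (f_k(x,u),\ell)\in\operatorname{Er}_J(\mathcal K_{k+1}^J)\},\\
\mathcal F_k^J&=\big(\mathcal T_k^c\times(-\infty,0]\big)\cup\{(x,\ell):\forall u\in\mathcal U,\ (f_k(x,u),\ell)\in\operatorname{Er}_J(\mathcal F_{k+1}^J)\}.
\end{aligned}\tag{6}$$
The approximations at level $\alpha$ are
$$\mathcal R^\flat_{k,J}=\{x:(x,\log\alpha)\in\mathcal K_k^J\},\qquad
\mathcal R^\sharp_{k,J}=\{x:(x,\ell)\notin\mathcal F_k^J\text{ for all }\ell>\log(1-\alpha)\}.$$
The following theorem addresses Problem 1.

**Theorem 1.** Let Assumption 1 hold, $\alpha\in(0,1)$, and $0\le k<N$.

(a) For every $J\ge0$,
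$$\mathcal R^\flat_{k,J}\subseteq\mathcal R^\flat_{k,J+1}\subseteq\mathcal L_k(\alpha)\subseteq\mathcal R^\sharp_{k,J+1}\subseteq\mathcal R^\sharp_{k,J}.$$

(b) For all bounded $\mathcal E,\mathcal O\in\mathscr S$ satisfying (4), we have $\operatorname{Reach}^\flat_k(\mathcal E)\subseteq\mathcal R^\flat_{k,0}$ and $\mathcal R^\sharp_{k,0}\subseteq\operatorname{Reach}^\sharp_k(\mathcal O)$.

(c) $\bigcap_J\mathcal R^\sharp_{k,J}=\mathcal L_k(\alpha)$. If every $\partial\mathcal T_t$ has Lebesgue measure zero, then also $\bigcup_J\mathcal R^\flat_{k,J}\supseteq\{x:V_k(x)>\alpha\}$.

(d) Suppose that, in the maximum norm and for some $\Lambda\ge1$, every $f_t(\cdot,u)$ is $\Lambda$-Lipschitz, $\mathbb E\|w_0\|\le\Lambda$, and
$$\int|\psi(w+v)-\psi(w)|\,dw\le\Lambda\|v\|,\qquad
\mathbb P\{w:\operatorname{dist}(y+w,\partial\mathcal T_t)\le\eta\}\le\Lambda\eta$$
for all $v,y,t$ and $\eta>0$. Then, with $\varepsilon=N(5\Lambda^2+2n)2^{-J/3}$,
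$$\mathcal L_k(\alpha+\varepsilon)\subseteq\mathcal R^\flat_{k,J},\qquad \mathcal R^\sharp_{k,J}\subseteq\mathcal L_k(\alpha-\varepsilon).$$

*Proof.* (a) By Lemma 2(a,b) and backward induction, the sets in (6) increase with $J$ and satisfy $\mathcal K_t^J\subseteq\operatorname{hyp}V_t$ and $\mathcal F_t^J\subseteq\operatorname{hyp}(1-V_t)$.

(b) Both $\mathcal E$ and $\mathcal O$ are cells. Choosing them at every step gives, by induction,
$$\operatorname{Reach}^\flat_t(\mathcal E)\times\{(N-t)\log\mathbb P(\mathcal E)\}\subseteq\mathcal K_t^0,\qquad
\operatorname{Reach}^\sharp_t(\mathcal O)^c\times\{(N-t)\log\mathbb P(\mathcal O)\}\subseteq\mathcal F_t^0.$$
Now apply (4).

(c) Say that an increasing sequence of sets $\mathcal K^J$ *exhausts* $h$ if every $(x,\ell)$ with $e^\ell<h(x)$ is an interior point of some $\mathcal K^J$. We first show that, if this holds for a lower semi-continuous $h:\mathbb R^n\to[0,1]$, then $\operatorname{Er}_J(\mathcal K^J)$ exhausts $\bar h$.

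Let $e^\ell<\bar h(y)$, and write $C^+=C\oplus[-\eta,\eta]^n$. By lower semi-continuity and dominated convergence,
$$\sum_{C\in\mathscr G_M}\mathbb P(C)\inf_{y+C^+}h\longrightarrow\bar h(y)\qquad(M\to\infty).$$
Choose $M$ and $\lambda\in(0,1)$ so that $m_C=\lambda\inf_{y+C^+}h$ satisfies $\sum_Cm_C\mathbb P(C)>e^\ell$. By compactness, the sets $(y+C^+)\times\{\log m_C\}$ with $m_C>0$ lie in $\mathcal K^J$ for all large $J$. Lemma 2(c) then applies at every point within $\eta$ of $y$. For large $J$, it places a neighborhood of $(y,\ell)$ in $\operatorname{Er}_J(\mathcal K^J)$, as required.

We next show by induction that $\mathcal F_t^J$ exhausts the lower semi-continuous function $1-V_t$. This is clear for $t=N$, and at points of the open set $\mathcal T_t^c$. Suppose that $x\in\mathcal T_t$ and $e^\ell<1-V_t(x)$. Then $e^\ell<1-W_t$ on the compact set $f_t(x,\mathcal U)$. Hence $f_t(x,\mathcal U)\times\{\ell\}$ lies in the interior of some $\operatorname{Er}_J(\mathcal F_{t+1}^J)$. Continuity of $f_t$ and compactness of $\mathcal U$ extend this to a neighborhood of $(x,\ell)$, completing the induction.

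If $V_k(x)<\alpha$, there is an $\ell$ with $1-\alpha<e^\ell<1-V_k(x)$. Thus $x\notin\mathcal R^\sharp_{k,J}$ for large $J$.

For the underapproximation, let $h_t=\mathbf 1_{\operatorname{int}\mathcal T_t}\hat V_t$. This function is lower semi-continuous and equals $V_t$ almost everywhere, and $\mathcal K_N^J$ exhausts $h_N$. If $\mathcal K_{t+1}^J$ exhausts $h_{t+1}$, then $\operatorname{Er}_J(\mathcal K_{t+1}^J)$ exhausts $W_t$. Fixing a maximizing input and using continuity of $f_t$ shows that $\mathcal K_t^J$ exhausts $h_t$. Finally, if $V_k(x)>\alpha$, then $x\in\mathcal T_k$ and $W_k(f_k(x,u))>\alpha$ for some $u$. Hence $x\in\mathcal R^\flat_{k,J}$ for large $J$.

(d) Each $W_t$ is $\Lambda$-Lipschitz, so each $\hat V_t$ is $\Lambda^2$-Lipschitz. Let $h$ be $V_t$ or $1-V_t$. On a cube $y+C$ that misses $\partial\mathcal T_t$, it varies by at most $\Lambda^2\eta$. The other cubes have total probability at most $\Lambda\eta$, and the exterior of the grid has probability at most $\Lambda/\sqrt M$. Therefore
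$$\sum_C\mathbb P(C)\inf_{y+C}h\ge\bar h(y)-5\Lambda^2/\sqrt M.$$
Take $M=\lceil2^{2J/3}\rceil$, so that $(1+M2^{-J})^{-n}\ge1-2n2^{-J/3}$. For $\delta\ge0$, Lemma 2(c) with $m_C=(\inf_{y+C}h-\delta)_+$ gives
$$\mathcal K\supseteq\operatorname{hyp}(h-\delta)_+\quad\Longrightarrow\quad
\operatorname{Er}_J(\mathcal K)\supseteq\operatorname{hyp}(\bar h-\delta-\varepsilon/N)_+.$$
By induction, $\mathcal K_k^J\supseteq\operatorname{hyp}(V_k-\varepsilon)_+$ and $\mathcal F_k^J\supseteq\operatorname{hyp}(1-V_k-\varepsilon)_+$. These imply the two inclusions. $\square$

## 4 Convex Lagrangian methods for linear systems

Under Assumption 2, we can eliminate the disturbance one coordinate at a time and inspect only the endpoints of each interval. This keeps the sets convex and removes all regularity constants from the error.

### 4.1 Recursion for a scalar disturbance

Let $\mathcal Z$ be a set of points $(z,t,\ell)$ with $t\in\mathbb R$. Boxes are now intervals, so we omit the axis in (5). Define
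$$\mathcal S_0=\Big\{(z,\ell,[a,b]):\exists\ell_a,\ell_b,\ (z,a,\ell_a),(z,b,\ell_b)\in\mathcal Z,\ \ell\le\log(b-a)+\frac{\ell_a+\ell_b}{2}\Big\}.$$
Set $\mathcal S_0^-=\mathcal S_0^+=\mathcal S_0$ and, for $j=1,\dots,J$,
$$\mathcal S_j=\mathcal S_{j-1}\star_{1/2}\mathcal S_{j-1},\qquad
\mathcal S_j^-=\mathcal S_{j-1}^-\star_{1/8}\mathcal S_j,\qquad
\mathcal S_j^+=\mathcal S_j\star_{7/8}\mathcal S_{j-1}^+.\tag{7}$$
Finally, let
$$\operatorname{Int}_J(\mathcal Z)=\{(z,\ell):\exists Q,\ (z,\ell,Q)\in\mathcal S_J^-\star_{1/2}\mathcal S_J^+\}.$$
This uses $3J+1$ joins. The unequal weights assign small masses to intervals in the tails.

**Lemma 3.** Let $g(z,t)$ be log-concave, with $I(z)=\int g(z,t)\,dt$ finite for every $z$. If $\operatorname{hyp}(e^{-\delta}g)\subseteq\mathcal Z\subseteq\operatorname{hyp}g$, then
$$\operatorname{hyp}\big(e^{-\delta-32\cdot4^{-J}}I\big)\subseteq\operatorname{Int}_J(\mathcal Z)\subseteq\operatorname{hyp}I.$$
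If $\mathcal Z$ is convex, then so are all the sets in the construction.

We prove Lemma 3 in Section 4.3.

### 4.2 Recursion for the stochastic reach set

**Algorithm 1.** Given an integer $J\ge0$, set $\mathcal C_N=\mathcal T_N\times(-\infty,0]$. For $k=N-1,\dots,0$:

1. Set $\mathcal Z=\{(y,\xi,\ell'+\ell''):(y+G_k\xi,\ell')\in\mathcal C_{k+1},\ (\xi,\ell'')\in\operatorname{hyp}\psi_k\}$.
2. Replace $\mathcal Z$ by $\operatorname{Int}_J(\mathcal Z)$ a total of $p$ times, eliminating the coordinates of $\xi$.
3. Set $\mathcal C_k=\{(x,\ell):x\in\mathcal T_k,\ \exists u\in\mathcal U,\ (A_kx+B_ku,\ell)\in\mathcal Z\}$.

One run serves every probability level, through the slices
$$\mathcal R_k(\alpha)=\{x:(x,\log\alpha)\in\mathcal C_k\}.$$

**Theorem 2.** Let Assumption 2 hold and $\varepsilon=32pN4^{-J}$. Every set in Algorithm 1 is convex, and for all $0\le k\le N$ and $\alpha\in(0,1]$,
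$$\mathcal L_k(e^\varepsilon\alpha)\subseteq\mathcal R_k(\alpha)\subseteq\mathcal L_k(\alpha)\subseteq\mathcal R_k(e^{-\varepsilon}\alpha)\subseteq\mathcal L_k(e^{-\varepsilon}\alpha).\tag{8}$$
The algorithm performs $pN(3J+1)$ joins of sets of dimension at most $n+p+2$, and $O(pN)$ further intersections, affine images, and affine preimages.

*Proof.* Put $\delta_k=32p(N-k)4^{-J}$. We show by induction that $\mathcal C_k$ is convex and
$$\operatorname{hyp}(e^{-\delta_k}V_k)\subseteq\mathcal C_k\subseteq\operatorname{hyp}V_k.\tag{9}$$
This holds at $k=N$. Suppose that it holds at $k+1$. Step 1 produces a convex set between $\operatorname{hyp}(e^{-\delta_{k+1}}g)$ and $\operatorname{hyp}g$, where
$$g(y,\xi)=V_{k+1}(y+G_k\xi)\,\psi_k(\xi).$$
By (P1), $g$ and its partial integrals over $\xi$ are finite and log-concave. Its full integral is $W_k$. Applying Lemma 3 $p$ times shows that Step 2 produces a convex set between $\operatorname{hyp}(e^{-\delta_k}W_k)$ and $\operatorname{hyp}W_k$. Step 3 preserves convexity and gives (9), since the maximum in (2) is attained.

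Slicing (9) at $\log\alpha$ and $\log\alpha-\varepsilon$ gives (8). The counts follow from the definitions. The only fixed nonpolyhedral set needed besides the problem data is $\{(t,\ell):e^\ell\le t\}$. $\square$

Thus $O(pN\log(pN/\varepsilon))$ set operations suffice for any accuracy $\varepsilon\le1/2$. The guarantee also has a geometric form.

**Corollary 1.** In Theorem 2, suppose that $V_k(x^\circ)>\alpha$ and $\theta=\varepsilon/\log(V_k(x^\circ)/\alpha)\le1$. Then
$$x^\circ+(1-\theta)(\mathcal L_k(\alpha)-x^\circ)\subseteq\mathcal R_k(\alpha),\qquad
\mathcal R_k(e^{-\varepsilon}\alpha)\subseteq x^\circ+(1+\theta)(\mathcal L_k(\alpha)-x^\circ).$$
In particular, if $\mathcal L_k(\alpha)$ is bounded, both Hausdorff errors are $O(4^{-J})$.

*Proof.* By log-concavity, $V_k(x)\ge\alpha$ implies $V_k((1-\theta)x+\theta x^\circ)\ge e^\varepsilon\alpha$. Likewise, $V_k(x)\ge e^{-\varepsilon}\alpha$ implies $V_k((x+\theta x^\circ)/(1+\theta))\ge\alpha$. Apply (8). $\square$

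### 4.3 Proof of Lemma 3

The set $\mathcal S_0$ is convex when $\mathcal Z$ is, so the convexity statement follows from Lemma 1(a). For the inclusions, fix $z$ and omit it from $g$ and $I$. We first bound the error on one interval, then choose the cuts, and finally sum the errors.

*One interval.* Suppose that $g(a),g(b)>0$. Let $h=b-a$, and let $s$ be the slope of the chord of $\log g$ over $[a,b]$. The exponential of that chord has integral
$$h\sqrt{g(a)g(b)}\,\frac{\sinh(sh/2)}{sh/2},$$
where the last factor is $1$ if $s=0$. Since $\log g$ lies above its chord, $h\sqrt{g(a)g(b)}\le\int_a^bg$. Lemma 1(b) now gives $\operatorname{Int}_J(\mathcal Z)\subseteq\operatorname{hyp}I$.

Suppose further that $a,b$ are interior to the support. Let $s_a$ and $s_b$ be the right derivative of $\log g$ at $a$ and its left derivative at $b$. The two tangent lines show that $\log g$ exceeds its chord by at most $h(s_a-s_b)/4$. Using $\sinh r/r\le e^{r^2/6}$, we obtain
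$$\log\big(h\sqrt{g(a)g(b)}\big)\ge\log\int_a^bg-E,\qquad
E=\frac{h(s_a-s_b)}4+\frac{s^2h^2}{24}.\tag{10}$$

*Choice of cuts.* The remaining inclusion is vacuous at $z$ if $I=0$. Scaling $g$ shifts all levels by the same constant, so assume that $I=1$. Let $F$ be the distribution function of $g$, and set $v_j=8^{j-J}/16$ for $0\le j\le J$.

The $j$-th left block is $\{v_j\le F\le8v_j\}$, and the $j$-th right block is $\{v_j\le1-F\le8v_j\}$. Together the blocks tile $\{v_0\le F\le1-v_0\}$. Divide each block with index $j$ into $2^j$ intervals of mass $7v_j2^{-j}$.

Consider a left block, and let $\sigma$ be the value of $g/F$ at its left endpoint. Since $F\le1/2$ on the block, (P2) gives
$$|(\log g)'|\le\sigma,\qquad g\ge\sigma v_j/2.$$
Each interval in the block therefore has length at most $14\cdot2^{-j}/\sigma$. The slope drops $s_a-s_b$ sum to at most $2\sigma$. Hence
$$\sum_{\text{block}}E\le7\cdot2^{-j}+2^j\,\frac{196\cdot4^{-j}}{24}\le16\cdot2^{-j}.\tag{11}$$
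By reflection, the same bound holds for the right blocks.

*Summation.* Expand $\mathcal S_J^-\star_{1/2}\mathcal S_J^+$ into a binary tree whose leaves are copies of $\mathcal S_0$. From left to right, the leaves correspond to the intervals just constructed. Let $m_i$ be the product of the join weights on the path to leaf $i$, so that $\sum_i m_i=1$. Induction on (5) shows that levels $\lambda_i$ at the leaves produce the level $\sum_i m_i(\lambda_i-\log m_i)$ at the root.

Let $\mu_i$ be the mass of interval $i$. By (10) and the hypothesis on $\mathcal Z$, we may take $\lambda_i=\log\mu_i-E_i-\delta$. In a block with index $j\ge1$,
$$m_i=\tfrac12\cdot8^{j-J}\cdot\tfrac78\cdot2^{-j}=\mu_i.$$
In the two blocks with index $0$, we have $m_i=\frac12 8^{-J}=\frac87\mu_i$.

The two blocks with index $j$ have total weight at most $8^{j-J}$. By (11), their average error is at most $16\cdot4^{-j}$. The level at the root is thus at least
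$$-\delta-8^{-J}\log\tfrac87-16\sum_{j=0}^J8^{j-J}4^{-j}
=-\delta-32\cdot4^{-J}+8^{-J}\big(16-\log\tfrac87\big).$$
This exceeds $-\delta-32\cdot4^{-J}$, and every smaller level is also attained. $\square$

### 4.4 Gaussian disturbances

If $\xi_k$ has independent components, each time step can be split into $p$ steps with scalar disturbances and no intermediate constraints. Theorem 2 then has the same error and number of joins, with sets of dimension $n+3$. This applies to every centered Gaussian disturbance.

For Gaussian disturbances, the overapproximation can also be improved without adding any dimensions or operations to (3). For $\mathcal E\subseteq\mathbb R^p$, interpret the first recursion in (3) with $G_k\mathcal E$ subtracted at time $k$.

**Theorem 3.** Let the $\xi_k$ be standard Gaussian, $\alpha\in[1/2,1)$, and $r=\Phi^{-1}(\alpha)/\sqrt N$. The inclusion
$$\mathcal L_0(\alpha)\subseteq\operatorname{Reach}^\flat_0(\mathcal E)$$
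holds for all systems and tubes satisfying Assumption 2 if and only if $\mathcal E\subseteq\{\xi:\|\xi\|_2\le r\}$.

*Proof.* The sets $\mathcal H_k=\{(x,s):\Phi(s)\le V_k(x)\}$ are closed, and $\mathcal H_N$ is convex. Put
$$S_y=\{(\xi,s):(y+G_k\xi,s)\in\mathcal H_{k+1}\}.$$
Integrating over $s$ gives $\gamma(S_y)=W_k(y)$. If $\mathcal H_{k+1}$ is convex, then $S_{\theta y+(1-\theta)y'}\supseteq\theta S_y\oplus(1-\theta)S_{y'}$. By (P3), the set $\{(y,s):\Phi(s)\le W_k(y)\}$ is then convex, and by (2) so is $\mathcal H_k$. Hence every $S_y$ is closed and convex.

A closed convex set of Gaussian measure at least $\Phi(R)$, with $R\ge0$, contains the centered closed ball of radius $R$. Otherwise, strict separation would place it in a half-space of smaller measure.

Let $\alpha_k=\Phi(r\sqrt{N-k})$ and $x\in\mathcal L_k(\alpha_k)$, and set $y=A_kx+B_ku$ for a maximizing input $u$. Then $S_y$ contains $(\xi,r\sqrt{N-k-1})$ whenever $\|\xi\|_2\le r$. In other words, $y+G_k\xi\in\mathcal L_{k+1}(\alpha_{k+1})$ for all such $\xi$. Since $\mathcal L_N(\alpha_N)=\mathcal T_N$ and $\alpha_0=\alpha$, backward induction proves sufficiency.

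Conversely, suppose that $\xi^\circ\in\mathcal E$ has norm greater than $r$. Take $x_{k+1}=x_k+\langle\xi^\circ,\xi_k\rangle/\|\xi^\circ\|_2$, with the sole constraint $x_N\le0$. The state $-Nr$ belongs to $\mathcal L_0(\alpha)$, but the constant disturbance $\xi^\circ$ drives it to $x_N>0$. $\square$

With $\mathcal E$ equal to this ball, the overapproximation is contained in the disturbance-free reach set. In contrast, $\operatorname{Reach}^\sharp_0(\mathcal O)$ contains that set whenever $0\in\mathcal O$.

## 5 Computational challenges

### 5.1 Number of set operations

A *set program* starts from its input $\mathcal T_N$ and from arbitrary fixed sets. It applies finitely many operations of two kinds:

- the image or preimage of a set under a fixed map;
- the intersection, union, Cartesian product, or Minkowski sum of two sets.

The program may depend on all problem data except $\mathcal T_N$, and it may reuse intermediate sets. Call an operation *branching* if it has two operands and both depend on the input. The *depth* is the largest number of branching operations on a path from input to output. It is at most the total number of operations.

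This model covers the Minkowski difference of a convex set and a fixed polytope, which is an intersection of finitely many translates. It does not cover exact differences with general sets, such as ellipsoids.

Algorithm 1 is a set program of depth at most $pN(J+3)$. Writing $d=pN$, it attains accuracy $\varepsilon\le1$ with depth at most
$$\frac d2\log_2\frac d\varepsilon+7d.\tag{12}$$

For the lower bound, consider the uncontrolled system on $\mathbb R^d$ that adds $\xi_k$ to the $k$-th block of $p$ coordinates. Let $\mathcal T_k=\mathbb R^d$ for $k<N$.

**Theorem 4.** Let $d\ge2$, $\alpha\in(0,1)$, and $\varepsilon\in(0,1]$. Suppose that, for this system and every compact convex $\mathcal T_N$, a set program outputs a set $\Gamma$ with
$$\mathcal L_0(\alpha)\subseteq\Gamma\subseteq\mathcal L_0(e^{-\varepsilon}\alpha).$$
Then its depth is at least
$$\frac{d-1}2\log_2\frac{\kappa}{4\varepsilon}-1$$
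in each of the following cases:

(a) $N=1$, $\xi_0$ is uniform on the Euclidean unit ball, and $\kappa=d$;

(b) the $\xi_k$ are standard Gaussian, and $\kappa=(1-\alpha)\sqrt{d/12}$.

*Proof.* Let $X=(\xi_0,\dots,\xi_{N-1})$, use Euclidean norms, and choose $\rho$ with $\Pr(\|X\|\le\rho)=\alpha$. We first show that
$$\Pr(\|X\|\le r\rho)\le r^\kappa\alpha,\qquad 0<r\le1.\tag{13}$$
In case (a), this is an equality. In case (b), $\log\|X\|$ has the log-concave density $g(t)\propto\exp(dt-e^{2t}/2)$. Its variance is $\frac14\sum_{i\ge0}(d/2+i)^{-2}\le1/d$. A density bounded by $M$ has variance at least $1/(12M^2)$, so $\sup g\ge\sqrt{d/12}$.

Let $F$ be the distribution function of $g$, and let $\kappa_0$ be the value of $g/F$ at $\log\rho$. By (P2), $g\le\kappa_0/(1-\alpha)$ everywhere, so $\kappa_0\ge\kappa$. Also, $(\log F)'\ge\kappa_0$ to the left of $\log\rho$. Integration gives (13).

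Next, suppose that a point belongs to a set computed at depth $\Delta$. Then there is a subset $S\subseteq\mathcal T_N$ with at most $2^\Delta$ elements such that the point still belongs to that set for every input containing $S$. This follows by induction: a branching operation needs at most the union of two such subsets, and any other operation needs at most one.

Apply this to the ball $\mathcal T_N=\{x:\|x\|\le\rho\}$ and the point $0\in\Gamma$, with $\Delta$ the depth of the program. The guarantee for the input $\operatorname{conv}S$ gives
$$\Pr(X\in\operatorname{conv}S)\ge e^{-\varepsilon}\alpha.\tag{14}$$

Set $r=e^{-2\varepsilon/\kappa}$. If $y\in\operatorname{conv}S$ and $\|y\|>r\rho$, then some nonzero $v\in S$ satisfies
$$\langle v,y\rangle\ge\|y\|^2\ge r\|v\|\|y\|.$$
Thus the direction of $y$ lies in one of at most $2^\Delta$ spherical caps. Each cap lies in the half-ball of radius $\sqrt{1-r^2}$ erected on its base. By monotonicity of surface area for convex bodies, it covers at most a fraction $\frac12(1-r^2)^{(d-1)/2}$ of the sphere. Together the caps cover a fraction
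$$\lambda\le2^{\Delta-1}(4\varepsilon/\kappa)^{(d-1)/2}.$$

The direction of $X$ is uniform and independent of its norm. Hence (13) and (14) imply $e^{-\varepsilon}\le\lambda+(1-\lambda)e^{-2\varepsilon}$. Therefore $\lambda\ge1/(1+e^\varepsilon)\ge1/4$, which gives the bound on $\Delta$. $\square$

In case (a), the lower bound agrees with (12) up to a factor tending to one as $d\to\infty$. In case (b), it is at least $\frac{d-1}4\log_2(d/\varepsilon)-1$ whenever $\varepsilon\le(1-\alpha)^2/192$. For such $\varepsilon$ and $pN\ge2$, the worst-case number of operations in this model is therefore $\Theta(pN\log(pN/\varepsilon))$. This completes our answer to Problem 2.

### 5.2 Set representations

A small number of set operations does not imply a small running time. Projections can create many facets. If auxiliary variables are kept instead, a join can double the size of a description. Running time polynomial in $p$ and $\log(1/\varepsilon)$ should not be expected, because a single step with a uniform disturbance already includes the #P-hard problem of computing the volume of a polytope [23]. The recursion of Section 3 is harder still to represent, since its sets need not be convex.

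All operations in Algorithm 1 are monotone. Replacing an intermediate set by a simpler subset therefore preserves $\mathcal R_k(\alpha)\subseteq\mathcal L_k(\alpha)$. The overapproximation and the error bound in (8) assume exact operations.

## 6 Examples

The examples below evaluate the guarantees analytically. We report no numerical implementation.

### 6.1 Scalar random walk

Let $x_{k+1}=x_k+w_k$ with standard Gaussian $w_k$ and the sole constraint $x_N\le0$. Then $V_0(x)=\Phi(-x/\sqrt N)$. Any sets satisfying (4), or its non-strict form, have
$$\sup\mathcal E\ge\Phi^{-1}(\alpha^{1/N}),\qquad \inf\mathcal O\le-\Phi^{-1}\big((1-\alpha)^{1/N}\big).$$
For $N=5$ and $\alpha=0.8$, the true boundary is approximately $-1.88$, whereas
$$\operatorname{Reach}^\flat_0(\mathcal E)\subseteq(-\infty,-8.5]\subseteq\mathcal L_0(0.9999),\qquad
\operatorname{Reach}^\sharp_0(\mathcal O)\supseteq(-\infty,2.9]\supseteq\mathcal L_0(0.1).$$
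These bounds hold for every admissible choice. The unions, convex hulls, and intersections of [1, Section 5] therefore cannot improve them.

With $J=9$, Algorithm 1 uses $140$ joins and places both approximations between $\mathcal L_0(0.8005)$ and $\mathcal L_0(0.7995)$. The overapproximation of Theorem 3 is exact in this example.

### 6.2 Space-vehicle dynamics

The rendezvous problem in [1] has linear dynamics, convex constraints, a Gaussian disturbance, $n=p=4$, and $N=5$. With $J=10$ and the scalar steps of Section 4.4, Theorem 2 guarantees the same levels $0.8005$ and $0.7995$ after $620$ joins of seven-dimensional convex sets. Each further $60$ joins divides the error bound by four.

## 7 Conclusion

Allowing the controller to cut the disturbance set turns the Lagrangian bounds of [1] into convergent approximations. For linear systems with convex constraints and log-concave disturbances, the recursion stays convex and its error decreases geometrically at a rate independent of the system. Its operation count has optimal order for small errors in the model of Section 5.1.

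Two questions remain open. One is how to simplify the intermediate sets while retaining a two-sided error bound. The other is whether exact Minkowski differences with curved convex sets can reduce the number of operations.
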